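# Running aground: Boundary conditions decide covariate effects in log-Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

## Summary

Log-Gaussian Cox processes on regions bounded by a coast are often fitted with a latent Whittle–Matérn field that satisfies a Neumann or Robin condition. These conditions are known to distort the prior variance near the boundary. We show that they also determine the inference for covariate effects. With of order $n$ points, the posterior distribution of the regression coefficients is asymptotically normal with standard deviation of order $n^{-1/8}$. Its centre converges to a regression, along the boundary, of the flux of the log-intensity on the flux of the covariates, weighted by the fourth root of the intensity. The interior of the window does not enter the limit. If the true field is stationary Matérn, the coverage of credible intervals tends to zero, for every compactly supported prior distribution on the hyperparameters. We then study a free boundary model with the same precision operator inside the window. With the hyperparameters at their true values, its intervals have at least nominal asymptotic coverage on every smooth window. A limiting version is exactly calibrated whatever the true boundary behaviour, and has the shortest length compatible with that property.

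## 1. Introduction

Ecologists usually fit a point process model to learn how the occurrence of a species depends on its environment. The latent field in a log-Gaussian Cox process (Møller et al., 1998) is there to protect this inference, by absorbing spatial variation that the covariates do not explain. In marine and freshwater studies the field lives on a region bounded by land, and the analyst has to say how it behaves at the shore.

Simpson et al. (2016) made such analyses practical by combining a direct approximation of the likelihood with the stochastic partial differential equation models of Lindgren et al. (2011). They used Neumann conditions, observed that these inflate the variance near coasts, and asked for good boundary models and for an account of their statistical effect. Later work has concentrated on the prior covariance. Roininen et al. (2014) and Daon & Stadler (2018) reduce the distortion with Robin conditions, and Khristenko et al. (2019) bound the covariance error when the domain is enlarged. Bakka et al. (2019) and Gilbert & Datta (2024) construct fields that respect barriers, as Wood et al. (2008) had done for smoothers. Since the distortion decays quickly away from the boundary, it is natural to regard it as a local nuisance.

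In this paper we show that, for covariate effects, the boundary eventually outweighs everything else. We prove a Bernstein–von Mises theorem for the regression coefficients under the exact point process likelihood, without assuming that the fitted model is correct. Under a Neumann or Robin condition the posterior distribution collapses onto an explicit ratio of boundary integrals. This limit need not have the sign of the true effect, and a covariate with no effect is declared significant with probability tending to one.

The closest earlier results concern Gaussian observations. Bolin & Wallin (2026) show that a covariate rougher than the latent field can drive a misspecified least-squares estimate to zero or infinity. Bolin (2026, Proposition 5) shows that, in a correctly specified model, the coefficient of a covariate outside the Cameron–Martin space of the field is consistently estimable; see also Datta & Stein (2025). Our starting point is that a boundary condition puts almost every smooth covariate outside that space. We are not aware of an earlier identification of the resulting limit or rate. For non-Gaussian likelihoods, the theory of Gaussian process priors gives contraction rates (van der Vaart & van Zanten, 2008; Dolmeta & Giordano, 2025) and root-$n$ Bernstein–von Mises theorems (Castillo, 2012). Neither describes a coefficient that is identified only through the prior.

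We have two aims. The first is to determine what the standard boundary models report about covariate effects when data are plentiful. The second is to give a boundary model whose reports can be trusted. The results are stated in Section 5 and proved in the Appendix. The main technical step is an exact formula for the marginal score. Its remainder is controlled by log-concavity and by pointwise estimates for a fourth-order elliptic problem, so that no Laplace approximation to the whole latent field is needed.

## 2. Log-Gaussian Cox processes

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$ and outward normal $\nu$. It need not be convex or simply connected. Let $X=(X_1,\dots,X_p)^T$ be covariates that are smooth up to the boundary. In the fitted model, the point pattern $Y$ is conditionally Poisson with intensity $n\exp\{\eta(x)\}$, where
$$
\eta=X^T\beta+Z,
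$$
$Z$ is a centred Gaussian field and $n$ is a known sampling effort. Treating $Y$ as a counting measure, the marginal log-likelihood is, up to a constant,
$$
\ell_n(\beta)=\log E_Z\exp\Big(\int_\Omega\eta\,dY-n\int_\Omega e^{\eta}\Big).
$$
We give $\beta$ a flat prior distribution. The proofs show that the posterior distribution is proper with probability tending to one.

We specify $Z$ by its Cameron–Martin space $\mathcal H$ and the inner product $Q$ on that space, which is the continuous analogue of a precision matrix. Thus $Z=\sum_i\zeta_ih_i$, where $(h_i)$ is an orthonormal basis of $\mathcal H$ and the $\zeta_i$ are independent standard normal variables. Let $L=\kappa^2-\Delta$. The stationary Matérn field with $\alpha=2$, the usual default, solves $\tau LZ=W$ for white noise $W$, and has $Q(f,f)=\tau^2\int_{\mathbb R^2}(Lf)^2$.

The data need not come from the fitted model.

**Assumption 1.** Given $\eta_0$, the pattern $Y$ is Poisson with intensity $n\lambda_0$, where $\lambda_0=\exp(\eta_0)$. The true log-intensity is $\eta_0=f_0+Z_0$, where $f_0\in H^2(\Omega)$ is fixed and $Z_0$ is a centred Gaussian field, possibly zero, whose Cameron–Martin space $\mathcal H_0$ is continuously embedded in $H^2(\Omega)$.

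This covers fixed smooth intensities, stationary Matérn fields with $\alpha=2$, and the corresponding Dirichlet, Neumann and Robin fields. The paths of $Z_0$ are Hölder continuous of every order below one, but need not be differentiable.

Two kinds of functional of $Z_0$ are defined through its series expansion. A bounded linear functional $F$ on $H^2(\Omega)$ gives a normal variable $F(Z_0)$ with standard deviation at most a constant times $\|F\|$. The normal derivative $\partial_\nu Z_0$ is a random element of $H^{-1/4}(\Gamma)$, because the embedding of $H^{1/2}(\Gamma)$ in that space is Hilbert–Schmidt. It can therefore be integrated along $\Gamma$ against any function in $C^{1/2}(\Gamma)$, even one that depends on $Z_0$.

## 3. Boundary constraints supply spurious information

Fix $b\ge0$ and define the flux $Bf=\partial_\nu f+bf$ on $\Gamma$. The *constrained model* takes $Z$ to solve $\tau LZ=W$ in $\Omega$ with $BZ=0$ on $\Gamma$. Equivalently,
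$$
\mathcal H=\{f\in H^2(\Omega):Bf=0\},\qquad Q(f,f)=\tau^2\int_\Omega(Lf)^2. \tag{1}
$$
The Neumann model of Simpson et al. (2016) has $b=0$, and Robin models have $b>0$.

The source of the difficulty is easy to describe. Inside the window, the latent field can imitate a smooth covariate at finite cost, so even unlimited data carry only finite information about $\beta$. At the boundary, the model asserts that $B\eta=(BX)^T\beta$. Any slope of the log-intensity towards the shore must then be attributed to the covariates, and this slope can be measured ever more precisely.

The posterior distribution resolves the field down to a length of order $(n\lambda_0)^{-1/4}$, the local bandwidth of a smoothing spline (Silverman, 1984). A strip of that width contains of order $n^{3/4}$ points, and these determine an average slope with error of order $n^{1/4}n^{-3/8}=n^{-1/8}$. Theorem 1 makes this reasoning precise.

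## 4. A free boundary model

The remedy is to let the field imitate the covariates at the boundary too. For $0<\theta\le1$, the *free model* has $\mathcal H=H^2(\Omega)$ and
$$
Q(f,f)=\tau^2\int_\Omega\Big\{(1-\theta)(Lf)^2+\theta\big(|D^2f|^2+2\kappa^2|\nabla f|^2+\kappa^4f^2\big)\Big\}, \tag{2}
$$
where $|D^2f|$ is the Frobenius norm of the Hessian. Integration by parts shows that the bilinear forms in (1) and (2) agree whenever one argument vanishes near $\Gamma$. Both models therefore have the Matérn precision operator $\tau^2L^2$ inside the window. The form (2) is local and involves no values on land.

The form itself is classical. Its leading part is the energy of a plate with free edges, and for $\theta=1$ it underlies finite-window thin-plate splines (Green & Silverman, 1994) and Hessian smoothing (Stein et al., 2018). What we add is its calibration.

Collapse is impossible whenever the covariates belong to $\mathcal H$ and are linearly independent. By the Cameron–Martin formula, $\beta$ given $\eta$ is then normal with covariance $Q(X,X^T)^{-1}$. The data depend on $\beta$ only through $\eta$, so the posterior covariance is never smaller than this matrix. Whether the intervals are also correctly placed is the subject of Theorem 2.

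## 5. Convergence of the posterior distributions

Probabilities refer to the joint law of $(\eta_0,Y)$, and $n\to\infty$.

**Theorem 1.** *Let Assumption 1 hold and fit the constrained model. Suppose that $BX_1,\dots,BX_p$ are linearly independent on $\Gamma$, and put*
$$
I=\int_\Gamma\lambda_0^{1/4}\,BX\,(BX)^T,\qquad \beta^*=I^{-1}\int_\Gamma\lambda_0^{1/4}\,BX\,B\eta_0 .
$$
*There are random vectors $\hat\beta_n$, converging in probability to $\beta^*$, such that the total variation distance between the posterior distribution of $\beta$ and*
$$
N\big(\hat\beta_n,\;2^{1/2}\tau^{-3/2}n^{-1/4}I^{-1}\big)
$$
*tends to zero in probability. Both limits are uniform over $(\kappa,\tau)$ in compact subsets of $(0,\infty)^2$. When $b=0$, the same conclusions hold if an intercept with a flat prior distribution is added to the model.*

The limit $\beta^*$ depends on neither $\kappa$ nor $\tau$, nor on the intensity at any positive distance from $\Gamma$. If $\eta_0=X^T\beta_0+Z_0$ and the true field satisfies the fitted boundary condition, then $\beta^*=\beta_0$. Without this assumption the consequences are severe.

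**Corollary 1.** *In Theorem 1, let $\eta_0=X^T\beta_0+Z_0$, where $Z_0$ is a stationary Matérn field with $\alpha=2$ and any parameters. Then each component of $\beta^*$ has an everywhere positive density. At every level in $(0,1)$, the probability that the equal-tailed credible interval for $\beta_j$ contains $\beta_{0j}$ tends to zero. This remains true if $(\kappa,\tau)$ has any prior distribution with compact support in $(0,\infty)^2$, or is replaced by any estimate confined to such a set.*

**Theorem 2.** *Let Assumption 1 hold, let the covariates be linearly independent and fit the free model. The covariates may include an intercept. Put $J=Q(X,X^T)$. The total variation distance between the posterior distribution of $\beta$ and*
$$
N\{J^{-1}Q(X,\eta_0),\;J^{-1}\}
$$
*tends to zero in probability, uniformly over $(\kappa,\tau)$ in compact subsets of $(0,\infty)^2$.*

**Corollary 2.** *In Theorem 2, let $\eta_0=X^T\beta_0+U$. Consider the equal-tailed interval for $\beta_j$ at level $1-\delta$, and let $z$ be the upper $\delta/2$ quantile of $N(0,1)$.*

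*(i) If $U$ is stationary Matérn with $\alpha=2$ and parameters $\kappa_0\ge\kappa$ and $\tau_0\ge\tau$, the limiting coverage is at least $1-\delta$, for every window and every $\theta$.*

*(ii) Suppose that $J_0=\tau^2\int_\Omega LX\,(LX)^T$ is nonsingular. Let $\mathcal U$ be the class of fields that have the form in Assumption 1 and solve $\tau LU=W$ in $\Omega$, with no condition on $\Gamma$. For every $U\in\mathcal U$, as $\theta\to0$, the limiting coverage tends to $1-\delta$ and the limiting length tends to $2z\{(J_0^{-1})_{jj}\}^{1/2}$.*

*(iii) Any interval with coverage at least $1-\delta$ for all $\beta_0$ and all $U\in\mathcal U$ has worst-case expected length at least $2z\{(J_0^{-1})_{jj}\}^{1/2}$, even if it may use the whole of $\eta_0$.*

## 6. Examples

### 6.1. A negligible change at the shore

Take any window, one covariate with $BX\not\equiv0$, and $\epsilon>0$. There is a smooth function $f$, supported within distance $\epsilon$ of $\Gamma$, such that $\|f\|_\infty\le\epsilon$ and $Bf=-2BX$; the lifting in Section A.1 provides one. Let $\eta_0=X+f$. The log-intensity equals the covariate outside a thin strip, and is within $\epsilon$ of it everywhere. Nevertheless, the constrained posterior distribution converges to a point mass at $-1$.

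### 6.2. A trend across a circular lake

Let $\Omega$ be the unit disc, and fit an intercept and the covariate $X(x)=x_1$. Suppose that $\eta_0(x)=x_1(1-|x|^2)$, so that the log-intensity is positive throughout the eastern half and negative throughout the western half. On $\Gamma$ we have $\lambda_0=1$ and $\partial_\nu\eta_0=-2\partial_\nu X$. The Neumann model therefore becomes certain that $\beta=-2$. The free model with $\theta=1$ has limiting mean $\kappa^2/(24+3\kappa^2)$, which is positive, and limiting precision $\pi\tau^2(2\kappa^2+\kappa^4/4)$.

The slow rate in Theorem 1 should not be read as a sign that the effect is remote. Let $\sigma^2=(4\pi\kappa^2\tau^2)^{-1}$ be the stationary variance, and let $\bar n=\pi n$ be the expected count at unit intensity. The leading term of the Neumann precision is $\pi\tau^2(\bar n\kappa^2\sigma^2)^{1/4}$. For $\kappa=\sigma=1$, this term overtakes the limiting precision of the free model at about $\bar n=26$. The comparison uses asymptotic formulae, but it indicates that long-range fields are particularly exposed.

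## 7. Discussion and future work

A boundary condition on a latent field is an identifying assumption for the regression coefficients. Tuning a Robin coefficient may improve the prior variance, but it only changes which flux is regressed on which. Extending the domain beyond the window puts smooth covariates back in the Cameron–Martin space, and so prevents collapse by the argument of Section 4. When the boundary is a physical barrier, however, an extension can let correlation cross land. The free model requires no extension.

Our results concern the exact posterior distribution, so more accurate computation cannot remove the effect. We have not analysed a mesh that is refined as $n$ grows. A mesh coarser than $n^{-1/4}$ does not resolve the boundary layer, and we expect it to alter the weights in $\beta^*$. Corners, curved surfaces, Dirichlet conditions and other values of $\alpha$ are also not covered. Finally, Corollary 2 treats the hyperparameters as fixed, and it would be useful to know how their estimation affects the coverage of the free model.

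## Appendix

### A.1. Notation

Put $w=n^{-1/4}$ and $a=9/10$, and take $n$ large. Let $(\kappa,\tau)$ range over a compact set $\Theta$, and let $\mathcal L=\{e^f:\|f\|_{C^a}\le M\}$. The positive constants $c$ and $C$ depend only on $M,\Theta,\Omega,X,b$ and $\theta$. All stochastic orders are uniform over $\Theta$. Since $\eta_0\in C^a$ almost surely, it is enough to argue on the event $\lambda_0\in\mathcal L$ for each $M$.

For the constrained model put $m=1$. For the free model put $m=2$ and $B=0$. In both cases $\mathcal H=\{h\in H^2:Bh=0\}$, and the formula for $Q$ makes sense on all of $H^2=H^2(\Omega)$. Moreover $Q(h,h)\ge c\|h\|_{H^2}^2$ on $\mathcal H$; for the constrained model this is elliptic regularity.

Let $t$ be the distance to $\Gamma$. For $t<t_0$ we use coordinates $(s,t)$, where $s$ is arc length on $\Gamma$, so that $\partial_\nu=-\partial_t$. Fix a smooth function $\chi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$, and write $\chi_w=\chi(t/w)$. A function $q$ on $\Gamma$ has the lifting
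$$
\mathcal Tq=-t\chi_w\,q(s).
$$
It vanishes on $\Gamma$, has normal derivative $q$, and satisfies $|D^j\mathcal Tq|\le Cw^{1-j}\max_{i\le2}w^i\|q^{(i)}\|_\infty$ for $j\le2$.

Define $\|h\|_w^2=\sum_{j=0}^2w^{2j-4}\|D^jh\|_2^2$. The interpolation and trace inequalities show that this norm is equivalent to $\|D^2h\|_2+w^{-2}\|h\|_2$, uniformly in $w$, and that
$$
\|h\|_\infty\le Cw\|h\|_w,\quad \|h\|_{L^2(\Gamma)}\le Cw^{3/2}\|h\|_w,\quad \|\nabla h\|_{L^2(\Gamma)}\le Cw^{1/2}\|h\|_w. \tag{A1}
$$

For $\lambda\in\mathcal L$ put $\Lambda=n\lambda$ and $A(f,h)=Q(f,h)+\int\Lambda fh$. In the norm $\|\cdot\|_w$, the form $A$ is bounded on $H^2$ and coercive on $\mathcal H$, uniformly in $n$. Define $k_x\in\mathcal H$ by $A(k_x,h)=h(x)$ for all $h\in\mathcal H$. Let $K$ be the integral operator with the symmetric kernel $k_x(y)$, let $\mathcal C$ be the covariance operator of $Z$, and put $Rf=f-K\Lambda f$. From the definitions, on continuous functions,
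$$
R=(1+\mathcal C\Lambda)^{-1},\qquad K=R\,\mathcal C,\qquad f-Rf=\mathcal C\Lambda Rf\in\mathcal H .
$$
In particular, for $f\in H^2$ and $h\in\mathcal H$,
$$
Q(f-Rf,h)=\int\Lambda(Rf)h,\qquad A(Rf,h)=Q(f,h). \tag{A2}
$$
In Sections A.2 and A.3, $X$ denotes a single covariate and $r=RX$.

### A.2. The linearized problem

**Lemma A1.** *For $\lambda\in\mathcal L$, measurable $V\subset\Omega$ and $j\le2$,*
$$
|k_x(y)|\le Cw^2e^{-c|x-y|/w},\qquad \int_V|D^jk_x|\le Cw^{4-j}e^{-c\,\mathrm{dist}(x,V)/w}, \tag{A3}
$$
$$
\|K\Lambda f\|_\infty\le C\|f\|_\infty,\qquad \|Rf\|_\infty\le Cw^a\|f\|_{C^a}, \tag{A4}
$$
$$
|Q(X,h)|\le Cw^{1/2}\|h\|_w\quad(h\in H^2),\qquad |r|\le C(w^4+w^me^{-ct/w}). \tag{A5}
$$
*Consequently $\int\Lambda|r|\le Cw^{m-3}$ and $\int\Lambda r^2\le Cw^{2m-3}$.*

*Proof.* We conjugate by an exponential weight, following Combes & Thomas (1973). Let $\rho_0(y)=(1+|y-x|^2/w^2)^{1/2}$ and $\rho=\rho_0-\mathcal T\partial_\nu\rho_0$. Then $\partial_\nu\rho=0$, the difference $\rho-|y-x|/w$ is bounded, and $|D^j\rho|\le Cw^{-j}$ for $j=1,2$. Multiplication by $\omega=e^{\epsilon\rho}$ therefore preserves $\mathcal H$.

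Put $g=\omega k_x$. For $\epsilon\le1$, the product rule gives $|A(\omega^{-1}g,\omega g)-A(g,g)|\le C\epsilon\|g\|_w^2$. For a small fixed $\epsilon$, it follows that
$$
c\|g\|_w^2\le A(k_x,\omega g)=\omega(x)g(x)\le Cw\|g\|_w .
$$
Thus $\|g\|_w\le Cw$, and (A1) gives the first bound in (A3). Also $\|\omega D^jk_x\|_2\le Cw^{3-j}$ and $\|\omega^{-1}\|_{L^2(V)}\le Cwe^{-c\,\mathrm{dist}(x,V)/w}$, which give the second. The first bound in (A4) follows.

For the second bound in (A4), take $\|f\|_{C^a}=1$. Let $f_1$ be the mollification at scale $w$ of a Hölder extension of $f$, and put $f_2=f_1-\mathcal TBf_1\in\mathcal H$. Then $\|f-f_2\|_\infty\le Cw^a$, and $|D^jf_2|\le Cw^{a-2}$ for $j\le2$. By (A2), $Rf_2(x)=Q(f_2,k_x)$, which is $O(w^a)$ by (A3). Since $R$ is bounded in the supremum norm, $R(f-f_2)$ is also $O(w^a)$.

Next write $h=\chi_wh+(1-\chi_w)h$, and integrate by parts in the second term. This gives
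$$
|Q(X,h)|\le C\int_\Omega|h|+C\sum_{j=0}^2w^{j-2}\int_{t<w}|D^jh|.
$$
The Cauchy–Schwarz inequality yields the first bound in (A5), and (A3) yields $|Q(X,k_x)|\le C(w^4+w^2e^{-ct(x)/w})$. Let $\tilde X=\mathcal TBX$. Since $X-\tilde X\in\mathcal H$,
$$
r(x)=\tilde X(x)-A(\tilde X,k_x)+Q(X,k_x).
$$
The first two terms vanish for the free model. For the constrained model they are $O(we^{-ct(x)/w})$, by (A3) and the bounds on the lifting. ∎

### A.3. The boundary layer

Define $F_\lambda(f)=\int\Lambda rf$. Its limiting form is
$$
F_\lambda^*(f)=2^{-1/2}\tau^{3/2}\int_\Gamma\lambda^{1/4}\,BX\,Bf\quad(m=1),\qquad F_\lambda^*(f)=Q(X,f)\quad(m=2).
$$

**Lemma A2.** *For $\lambda\in\mathcal L$ and $f\in H^2$, we have $|w^{2-m}F_\lambda(f)-F_\lambda^*(f)|\le Cw^{1/4}\|f\|_{H^2}$.*

*Proof.* In the free model, (A2) and (A5) give $\|r\|_w\le Cw^{1/2}$ and $F_\lambda(f)=Q(X-r,f)$, which suffices. For the constrained model we proceed in three steps.

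*Step 1.* We show that
$$
\|Rf\|_w\le Cw^{-1/2}\|f\|_{H^2}. \tag{A6}
$$
By the trace theorem, there is $\tilde f$ with $\tilde f=0$ and $\partial_\nu\tilde f=Bf$ on $\Gamma$, and $\|\tilde f\|_{H^2}\le C\|f\|_{H^2}$. On the strip $t<w$, the $L^2$ norms of $\nabla\tilde f$ and $\tilde f$ are at most $Cw^{1/2}\|f\|_{H^2}$ and $Cw^{3/2}\|f\|_{H^2}$. Hence $\|\chi_w\tilde f\|_w\le Cw^{-1/2}\|f\|_{H^2}$. Now $Rf-\chi_w\tilde f\in\mathcal H$, and
$$
A(Rf-\chi_w\tilde f,h)=Q(f,h)-A(\chi_w\tilde f,h)\qquad(h\in\mathcal H).
$$
Coercivity gives (A6).

*Step 2.* We construct an approximation to $r$. Its profile is of the kind found at the ends of a smoothing spline (Rice & Rosenblatt, 1983). The function $\varphi(z)=e^{-z}(\cos z-\sin z)$ satisfies $\varphi^{(4)}=-4\varphi$, and at zero it and its first three derivatives equal $1,-2,2,0$.

Let $\tilde\lambda$ be the mollification of $\lambda|_\Gamma$ at scale $w^{1/2}$. Then $|\tilde\lambda^{(i)}|\le Cw^{-i/2}$ and $|\lambda(s,t)-\tilde\lambda(s)|\le C(w^{1/4}+t^{1/2})$. Put $q=BX$ and
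$$
\mu(s)=\Big\{\frac{n\tilde\lambda(s)}{4\tau^2}\Big\}^{1/4},\qquad r^0=\chi(t/t_0)\,\frac{q(s)}{2\mu(s)+b}\,\varphi\{\mu(s)t\},\qquad P=-\partial_t^2r^0 .
$$
Then $Br^0=q$, and $|\partial_s^i\partial_t^jr^0|\le Cw^{1-j-i/2}e^{-ct/w}$ for $i\le2$ and $j\le4$.

In these coordinates, $L+\partial_t^2$ is a combination of $\partial_s^2,\partial_s,\partial_t$ and the identity, with bounded coefficients. Also $\tau^2\partial_t^4r^0=-n\tilde\lambda r^0$ for $t<t_0/2$. Therefore
$$
Lr^0-P=O(e^{-ct/w}),\qquad \tau^2LP+\Lambda r^0=O(w^{-11/4}e^{-ct/w}),
$$
while on $\Gamma$ we have $P=-\mu q+O(1)$ and $BP=bP=O(w^{-1})$. For $g\in H^2$, Green's identity reads
$$
\int_\Omega P\,Lg=\int_\Omega g\,LP+\int_\Gamma(g\,BP-P\,Bg).
$$
We combine these facts with (A1), $\|g\|_2\le w^2\|g\|_w$ and $\|e^{-ct/w}\|_2\le Cw^{1/2}$, and obtain
$$
\Big|A(r^0,g)-\tau^2\int_\Gamma\mu q\,Bg\Big|\le Cw^{-1/4}\|g\|_w\qquad(g\in H^2). \tag{A7}
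$$
Now $r-r^0\in\mathcal H$, and $A(r-r^0,h)=Q(X,h)-A(r^0,h)$ for $h\in\mathcal H$. By (A5), (A7) and coercivity, $\|r-r^0\|_w\le Cw^{-1/4}$. Hence (A7) also holds with $r$ in place of $r^0$.

*Step 3.* Let $\|f\|_{H^2}=1$ and $g=Rf$, so that $f-g\in\mathcal H$ and $Bg=Bf$. By (A2),
$$
F_\lambda(f)=\int\Lambda rg+Q(X-r,f-g)=A(r,g)+Q(X,f-g)-Q(r,f).
$$
By (A6), applied to $f$ and to $X$, the last two terms are $O(w^{-1/2})$. By Step 2 and (A6), the first is $\tau^2\int_\Gamma\mu q\,Bf+O(w^{-3/4})$. Replacing $\tilde\lambda$ by $\lambda$ in $\mu$ costs a further $O(w^{-3/4})$. Multiplication by $w$ completes the proof. ∎

The true log-intensity need not belong to $H^2$, and it also determines the weight $\lambda_0$. The next lemma deals with both points, and with the Poisson noise $\xi=Y-n\lambda_0\,dx$.

**Lemma A3.** *With $\lambda=\lambda_0$,*
$$
w^{2-m}F_{\lambda_0}(\eta_0)=F^*_{\lambda_0}(\eta_0)+o_p(1),\qquad \|K\xi\|_\infty=O_p(w\log n),\qquad \int r\,d\xi=O_p(w^{m-3/2}\log n).
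$$

*Proof.* We first reduce to finite sets. By coercivity and the embedding $H^2\subset C^{1/2}$, the map $(x,\kappa,\tau)\mapsto k_x$ is Hölder continuous in the supremum norm, with a constant independent of $n$. Hence $r$ is Hölder continuous in $(\kappa,\tau)$ with a constant of order $n$. The total variation of $\xi$ is $O_p(n)$, and $F^*$ depends smoothly on $(\kappa,\tau)$. It is therefore enough to let $(x,\kappa,\tau)$ range over a grid of $n^{C}$ points.

Given $\eta_0$, Bernstein's inequality for Poisson integrals (Reynaud-Bouret, 2003) states that, for bounded $h$ and $y>0$,
$$
\Big|\int h\,d\xi\Big|\le\Big(2y\int\Lambda h^2\Big)^{1/2}+y\|h\|_\infty/3
$$
with probability at least $1-2e^{-y}$. By Lemma A1, $\int\Lambda k_x^2\le Cw^2$ and $\int\Lambda r^2\le Cw^{2m-3}$. Taking $y$ to be a large multiple of $\log n$ proves the last two assertions.

For the first assertion, choose a $w^{1/8}$-net of $\mathcal L$ in the supremum norm, with elements in $\mathcal L$. A planar Hölder ball has $\epsilon$-entropy of order $\epsilon^{-2/a}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1), so the net can be taken to have log-cardinality at most $Cw^{-5/18}$. For each fixed $\lambda$, Lemma A2 shows that $w^{2-m}F_\lambda(\eta_0)-F^*_\lambda(\eta_0)$ is normal with mean and standard deviation $O(w^{1/4})$. Its maximum modulus over the net and the grid is therefore $O_p(w^{1/4-5/36})=o_p(1)$.

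Let $\lambda'$ be the element of the net closest to $\lambda_0$, with associated operators $\Lambda'$ and $R'$. The operator $\Lambda R=(\Lambda^{-1}+\mathcal C)^{-1}$ is symmetric, so the resolvent identity gives
$$
F_{\lambda_0}(\eta_0)-F_{\lambda'}(\eta_0)=\int(R'X)(\Lambda-\Lambda')R\eta_0 .
$$
By Lemma A1 this is $O(w^{1/8}w^{m-3}w^a)$, which becomes $O(w^{1/40})$ after multiplication by $w^{2-m}$. Finally, the difference $F^*_{\lambda_0}(\eta_0)-F^*_{\lambda'}(\eta_0)$ vanishes when $m=2$. When $m=1$, its modulus is at most $C\|\lambda_0-\lambda'\|_{C^{1/2}}\|B\eta_0\|_{H^{-1/4}(\Gamma)}$. This tends to zero by interpolation between the supremum norm and $C^a$. ∎

### A.4. The marginal score

From now on $X$ is again a vector, $\lambda=\lambda_0$ and $r=RX$ componentwise. Write $E_\beta$ and $\mathrm{var}_\beta$ for posterior moments given $(Y,\beta)$. Put $\bar\eta=E_\beta\eta$ and $T=\|\eta-\bar\eta\|_{C^a}$.

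**Lemma A4.** *The function $\ell_n$ is concave. For every pattern $Y$, every $\beta$ and every $y>0$,*
$$
E_\beta e^{yT}\le C_y,\qquad \mathrm{var}_\beta\{\eta(x)\}\le Cw^2E_\beta e^{\|\eta\|_\infty},
$$
*where $C_y$ does not depend on $n$, $Y$ or $\beta$.*

*Proof.* First truncate the series for $Z$. The likelihood is jointly log-concave in $(\beta,Z)$, so $\ell_n$ is concave by Prékopa's (1973) theorem on marginals of log-concave functions.

Hargé (2004, Theorem 1.1) shows that if a centred Gaussian law is reweighted by a log-concave function and then recentred, the expectation of a convex function cannot increase. Thus $E_\beta e^{yT}\le E\exp(y\|Z\|_{C^a})$. The right-hand side is bounded uniformly over $\Theta$ by Fernique's theorem, because the norms on $\mathcal H$ are uniformly equivalent.

For a density $e^{-\Psi}$ with $\Psi$ strictly convex and a linear functional $l$, the inequality of Brascamp & Lieb (1976, Theorem 4.1) gives $\mathrm{var}(l)\le E\sup_h l(h)^2/\nabla^2\Psi(h,h)$. Here
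$$
\nabla^2\Psi(h,h)=Q(h,h)+n\int e^\eta h^2\ge ce^{-\|\eta\|_\infty}\|h\|_w^2 .
$$
The variance bound follows from (A1).

The truncated series converge almost surely in $C^a$, and the supremum of their norms has Gaussian tails, by the Itô–Nisio theorem and Lévy's inequality. For fixed $Y$ and $\beta$, the likelihood is bounded by a constant times $\exp\{Y(\Omega)\|Z\|_\infty\}$. All three conclusions therefore pass to the limit by dominated convergence. ∎

**Theorem A1.** *Define*
$$
S_n=\int r\,d\xi+\int\Lambda r\eta_0,\qquad J_n=\int\Lambda rX^T .
$$
*Uniformly for $\beta$ in bounded sets,*
$$
\partial\ell_n/\partial\beta_j=(S_n-J_n\beta)_j+O_p\Big(w^{2a}\int\Lambda|r_j|\Big).
$$

*Proof.* Put
$$
v=\log E_\beta e^{\eta-\bar\eta},\qquad u=\bar\eta+v-\eta_0,\qquad \phi(u)=e^u-1-u .
$$
Then $nE_\beta e^\eta=\Lambda e^u$. Consider the signed measure $\varrho=Y-\Lambda e^u=\xi-\Lambda u-\Lambda\phi(u)$. Differentiation under the expectation and Gaussian integration by parts give
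$$
\nabla\ell_n(\beta)=\int X\,d\varrho,\qquad \bar\eta=X^T\beta+\mathcal C\varrho . \tag{A8}
$$
Since $X=r+\mathcal C\Lambda r$,
$$
\nabla\ell_n(\beta)=\int r\,d\varrho+\int\Lambda r(\bar\eta-X^T\beta).
$$
Substituting $\bar\eta=\eta_0+u-v$ cancels the terms linear in $u$ and leaves the exact formula
$$
\nabla\ell_n(\beta)=S_n-J_n\beta-\int\Lambda r\{v+\phi(u)\}. \tag{A9}
$$
It remains to show that $u=O_p(w^a)$ and $v=O_p(w^{2a})$ in the supremum norm.

Jensen's inequality and Lemma A4 give $v\ge0$ and $\|v\|_{C^a}\le C$. The second equation in (A8) can be written as
$$
u+\mathcal C\Lambda(e^u-1)=X^T\beta-\eta_0+v+\mathcal C\xi . \tag{A10}
$$
For a given right-hand side, (A10) has at most one continuous solution. Indeed, if $u$ and $u'$ are solutions and $g=\Lambda(e^u-e^{u'})$, then $\int(u-u')g=-\int g\,\mathcal Cg\le0$, which forces $u=u'$.

Applying $R$ turns (A10) into the equivalent equation
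$$
u=u_0-K\Lambda\phi(u),\qquad u_0=R(X^T\beta-\eta_0+v)+K\xi .
$$
By (A4) and Lemma A3, $\|u_0\|_\infty=O_p(w^a)$, uniformly for bounded $\beta$. By (A4), the map $u\mapsto u_0-K\Lambda\phi(u)$ is, with probability tending to one, a contraction of the ball $\|u\|_\infty\le2\|u_0\|_\infty$. By uniqueness, its fixed point is the function $u$ defined above. Hence $\|u\|_\infty=O_p(w^a)$.

In particular, $\|\bar\eta\|_\infty\le C$ with probability tending to one. Lemma A4 then gives $E_\beta\varepsilon^2\le Cw^2$ for $\varepsilon=\eta(x)-\bar\eta(x)$, uniformly in $x$. Since $E_\beta\varepsilon=0$, Hölder's inequality yields
$$
0\le v(x)\le E_\beta\phi(\varepsilon)\le E_\beta(\varepsilon^2e^{|\varepsilon|})\le(E_\beta\varepsilon^2)^{9/10}\{E_\beta(T^2e^{10T})\}^{1/10}\le Cw^{2a}.
$$
The result follows from (A9). ∎

### A.5. Proofs of the main results

*Proof of Theorems 1 and 2.* Lemmas A2 and A3 give the following limits in probability. In the constrained model,
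$$
wJ_n\to2^{-1/2}\tau^{3/2}I,\qquad wS_n\to2^{-1/2}\tau^{3/2}I\beta^* .
$$
In the free model, $J_n\to J$ and $S_n\to Q(X,\eta_0)$. In both cases $\hat\beta_n=J_n^{-1}S_n$ converges to the stated centre.

Put $d_n=w^{1-m/2}$, $H_n=d_n^2J_n$ and $\psi_n(y)=\ell_n(\hat\beta_n+d_ny)-\ell_n(\hat\beta_n)$. The matrices $H_n$ have a positive definite limit. By Theorem A1 and Lemma A1, uniformly for bounded $y$,
$$
\nabla\psi_n(y)+H_ny=O_p(d_nw^{2a+m-3})=O_p(w^{3/10}).
$$
Thus $\psi_n(y)+y^TH_ny/2\to0$ locally uniformly, in probability.

With probability arbitrarily close to one, there is therefore a fixed radius $y_0$ at which $\psi_n\le-1$. Concavity then gives $\psi_n(y)\le-|y|/y_0$ for $|y|\ge y_0$. Consequently
$$
\int\big|e^{\psi_n(y)}-e^{-y^TH_ny/2}\big|\,dy\to0
$$
in probability. This proves propriety and convergence in total variation. Every estimate used is uniform over $\Theta$.

It remains to add an intercept to the Neumann model; we index it by $0$. Here $1\in\mathcal H$, and $Q(1,h)=\tau^2\kappa^4\int h$ for $h\in\mathcal H$. Hence $r_0(x)=Q(1,k_x)=O(w^4)$ by (A3), so $\Lambda r_0$ is bounded. It follows that $(J_n)_{0j}=O(1)$ and, by the argument of Lemma A3, that $(S_n)_0=O_p(1)$. By (A2),
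$$
(J_n)_{00}=Q(1-r_0,1)\to\tau^2\kappa^4|\Omega| .
$$
Multiply the other $p$ rows of the equation $J_n\hat\beta_n=S_n$ by $w$. The resulting system is asymptotically block triangular, so the intercept component of $\hat\beta_n$ is $O_p(1)$ and the other components still converge to $\beta^*$. Now repeat the preceding argument, scaling the intercept by one instead of $d_n$. The error in its score is $O_p(w^{2a})$, and $H_n$ is asymptotically block diagonal. The marginal posterior distribution of $\beta$ therefore has the same normal approximation. ∎

*Proof of Corollary 1.* For the stationary field, $\mathcal H_0=H^2(\Omega)$. Choose a smooth $h$ that vanishes on $\Gamma$ and has $Bh=BX_j$. Write $Z_0=Z'+\zeta h$, where $\zeta$ is a nondegenerate normal variable independent of $Z'$. The restriction of $\lambda_0$ to $\Gamma$ depends only on $Z'$. The formula for $\beta^*$ then shows that $\beta_j^*$ is the sum of $\zeta$ and a function of $Z'$. It has a positive density, and in particular differs from $\beta_{0j}$ almost surely.

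By Theorem 1, the posterior distribution given $(\kappa,\tau)$ concentrates at $\beta^*$, uniformly over $\Theta$. So does any data-dependent mixture of these distributions. Both endpoints of the interval therefore converge in probability to $\beta_j^*$, and the coverage tends to zero. ∎

*Proof of Corollary 2.* By Theorem 2, the limiting interval has half-length $z\{(J^{-1})_{jj}\}^{1/2}$, and its centre is the $j$th component of $\beta_0+J^{-1}Q(X,U)$.

(i) Let $f\in H^2(\Omega)$ have an extension $\tilde f\in H^2(\mathbb R^2)$. Both integrands in (2) are nonnegative. By Plancherel's theorem, each integrates over the plane to $\int(L\tilde f)^2$, and
$$
\tau^2\int_{\mathbb R^2}(L\tilde f)^2\le\tau_0^2\int_{\mathbb R^2}\{(\kappa_0^2-\Delta)\tilde f\}^2 .
$$
Minimizing over extensions gives $Q(f,f)\le\|f\|_{\mathcal H_0}^2$. For every $h\in H^2$, therefore,
$$
\mathrm{var}\{Q(h,U)\}=\sup_{f\neq0}Q(h,f)^2/\|f\|_{\mathcal H_0}^2\le Q(h,h).
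$$
Thus $J^{-1}Q(X,U)$ is centred normal with covariance at most $J^{-1}$, which proves the claim.

(ii) Both $J$ and $Q(X,U)$ are affine in $\theta$. As $\theta\to0$ they converge to $J_0$ and to $\tau^2\int LX\,LU=\tau\int LX\,dW$. The latter has distribution $N(0,J_0)$ for every $U\in\mathcal U$, which gives the stated coverage and length.

(iii) Let $Z_D$ and $X_D$ solve $\tau LZ_D=W$ and $LX_D=LX$ with zero boundary values. For each $\beta_0$, the field $U=Z_D+(X_D-X)^T\beta_0$ belongs to $\mathcal U$, and gives $\eta_0=X_D^T\beta_0+Z_D$.

Give the components of $\beta_0$ independent $N(0,\gamma)$ distributions. Conditionally on $\eta_0$ and $Y$, the variable $\beta_{0j}$ is then normal, with a nonrandom variance $\sigma_\gamma^2$ that tends to $(J_0^{-1})_{jj}$ as $\gamma\to\infty$. Let $\Phi$ be the standard normal distribution function. An interval of length $l$ has average coverage at most $E[2\Phi\{l/(2\sigma_\gamma)\}-1]$. By concavity this is at most $2\Phi\{E(l)/(2\sigma_\gamma)\}-1$. Coverage $1-\delta$ therefore requires $E(l)\ge2z\sigma_\gamma$, and letting $\gamma\to\infty$ completes the proof. ∎
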